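# THE EXACT RATE OF RISK EFFICIENCY UNDER STRONG APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the risk of a sequential estimator of a steady-state mean can approach the risk of the best fixed run length. The loss is squared error with weight $A$ plus a cost $c$ per observation. The output is second-order stationary, its variance parameter lies in a known compact interval of positive numbers, and its $n$th centered partial sum is within $Kn^{1/2-\lambda}$ of a Brownian motion in root mean square. Over all randomized stopping rules and all terminal estimators, the minimax risk ratio exceeds one by a quantity of exact order $(c/A)^{2\lambda/7}$. A two-stage batch means procedure with a randomized run length attains this order. The lower bound holds even for uncorrelated processes, not necessarily strictly stationary, that obey the approximation bound on every sample path. We also show that every family of procedures suffers this order, along a sequence $c\to0$, at one fixed process of the mean-square class.

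## 1 INTRODUCTION

Let $Y=\{Y_j, j\ge1\}$ be the output of a simulation whose steady-state mean $\mu$ is to be estimated. Write $S_n:=Y_1+\dots+Y_n$ and $\bar Y_n:=S_n/n$. A *procedure* $\pi=(T,\hat\mu)$ consists of a stopping time $T\ge1$ for the filtration $\mathscr F_n$ generated by $U,Y_1,\dots,Y_n$, and an $\mathscr F_T$-measurable estimator $\hat\mu$. Here $U$ is uniform on $(0,1)$ and independent of everything else. The risk is

$$R_\pi(c):=A\,\mathbb E[(\hat\mu-\mu)^2]+c\,\mathbb E[T].$$

Let $R_{n^*}(c)$ be the least risk of $\bar Y_n$ over deterministic $n$.

Pasupathy and Yeh (2020) propose a batch means stopping rule and state, with a proof sketch, that it is *risk efficient*: $R_\pi(c)/R_{n^*}(c)\to1$ as $c\to0$. Their main hypothesis is that, for a standard Brownian motion $B$ and a known $\lambda\in(0,1/2]$,

$$e_n:=S_n-n\mu-\sigma B(n)=O(n^{1/2-\lambda})\quad\text{a.s.},\tag{SA}$$

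where $\sigma^2$ is the time-averaged variance constant (TAVC). We take their two other hypotheses in the following form.

**A.1** The process is second-order stationary, with mean $\mu$ and autocovariance function $\gamma$.

**A.2** $\sum_{i\ge0} i\,|\gamma(i)|<\infty$.

We ask how fast the risk ratio can tend to one. To speak of a rate, we must quantify the error in (SA). Fix $K>0$ and $0<\sigma_-<\sigma_+<\infty$, write $\|\cdot\|_p$ for the $L^p$ norm, and define two classes.

- $\mathcal P_2$ consists of the processes satisfying (SA), A.1 and A.2 with $\mu\in\mathbb R$, $\sigma\in[\sigma_-,\sigma_+]$, and $\|e_n\|_2\le Kn^{1/2-\lambda}$ for all $n\ge1$.
- $\mathcal P_\infty\subset\mathcal P_2$ consists of those that are *white noise*, meaning uncorrelated with variance $\sigma^2$, and satisfy $|e_n|\le Kn^{1/2-\lambda}$ for all $n\ge1$ on every sample path.

Moment conditions on the error in (SA) also underlie the mean-square theory of batch means (Damerdji 1995; Flegal and Jones 2010).

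Put $N:=\sqrt{A/c}$, the order of the best run length. Our main result, Theorem 3, is that over either class

$$\inf_\pi\ \sup_Y\ \frac{R_\pi(c)}{R_{n^*}(c)}-1\ \asymp\ N^{-4\lambda/7}\qquad\text{as }c\to0.$$

For example, take $\lambda=1/2$. Even if the output is known to be uncorrelated, with centered partial sums that stay forever within a constant of a Brownian motion, the worst-case regret $R_\pi-R_{n^*}$ is at least the cost of order $N^{5/7}$ observations.

The exponent does not come from the difficulty of estimating $\sigma$. Batch means estimates $\sigma$ with mean squared error $O(N^{-\lambda})$ (Lemma 2). Since the fixed-sample risk is quadratic near its minimum, one would expect a relative regret of that smaller order. However, (SA) lets the data depend on *future* increments of $B$. The output can therefore look slightly more variable when the error of the sample mean is about to grow, and slightly less variable when it is about to shrink. A procedure that responds to variability then stops at the wrong time in both cases.

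For independent data the theory is well developed. The problem goes back to Robbins (1959), and Ghosh and Mukhopadhyay (1979) proved risk efficiency without normality. The regret is the cost of a bounded number of observations for normal data (Starr and Woodroofe 1969; Woodroofe 1977) and under moment conditions (Chow and Martinsek 1982). Martinsek (1983) obtained an expansion that reflects the dependence between the sample mean and the sample variance, and Woodroofe (1985) studied second-order minimaxity.

For dependent data, Sriram (1987) and Fakhre-Zakeri and Lee (1992) proved risk efficiency for autoregressive and linear processes. Glynn and Whitt (1992) and Blanchet, Glynn, and Yang (2026) establish first-order validity of fixed-width rules from functional limit theorems. We know of no earlier rate for the regret, upper or lower, under strong approximation. The closest idea to our construction is due to Müller (2007), who shows that small contaminations of Gaussian white noise can mislead estimators of the TAVC. Our contamination is also tied to the estimation error near the stopping time.

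Throughout, $C$ denotes a positive finite constant that depends only on $\lambda,K,\sigma_-,\sigma_+$ and may change from line to line.

## 2 THE FIXED-SAMPLE BENCHMARK

We work with the normalized loss

$$\ell:=N(\hat\mu-\mu)^2+T/N,$$

so that $R_\pi(c)=cN\,\mathbb E[\ell]$.

**Lemma 1** Uniformly over $\mathcal P_2$, $R_{n^*}(c)=cN\,(2\sigma+O(N^{-\lambda}))$.

*Proof.* Let $v_n:=\mathbb E(\bar Y_n-\mu)^2$. Then $|\sqrt{nv_n}-\sigma|\le Kn^{-\lambda}$. By A.1 and Minkowski's inequality, $v_n\ge v_{in}$ for each integer $i\ge1$. Taking $i$ to be a large constant gives $v_n\ge1/(Cn)$ for all $n$. Hence the minimizer of $Nv_n+n/N$ lies in $[N/C,CN]$. On that range, $Nv_n+n/N=N\sigma^2/n+n/N+O(N^{-\lambda})$. □

Since $N^{-\lambda}=o(N^{-4\lambda/7})$, it suffices to study $\mathbb E[\ell]-2\sigma$.

## 3 A RANDOMIZED TWO-STAGE ESTIMATOR

Our procedure has two stages, in the manner of Stein (1945). We add a random offset to the run length, a device known in signal processing as dithering. The tuning parameters are an integer $k$ with $2\le k\le\sigma_-N/2$ and a width $h\in[N^{-2\lambda},1]$.

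### 3.1 Estimating TAVC from a Pilot Run

Take $k$ non-overlapping batches of size $m:=\lfloor\sigma_-N/(2k)\rfloor$, put $n_0:=km$, and let

$$\hat\sigma^2:=\frac1{m(k-1)}\sum_{i=1}^k\Big(S_{im}-S_{(i-1)m}-\frac{S_{n_0}}k\Big)^2.$$

Let $\tilde\sigma$ be the point of $[\sigma_-,\sigma_+]$ nearest to $\hat\sigma$. The procedure is

$$\nu:=\lceil N\tilde\sigma\rceil,\qquad H:=\lceil hN\rceil,\qquad T:=\nu+\lceil HU\rceil,\qquad\hat\mu:=\bar Y_T.\tag{1}$$

As in Damerdji (1994), we compare each statistic with its Brownian counterpart. Let $\hat\sigma_B,\nu_B,T_B$ be obtained by putting $\sigma B(n)$ in place of $S_n$, with the same $U$.

**Lemma 2** For $Y\in\mathcal P_2$,

$$\|\hat\sigma-\hat\sigma_B\|_2\le C\sqrt k\,N^{-\lambda},\qquad\|\hat\sigma_B-\sigma\|_2\le C/\sqrt k,$$

and $\hat\sigma_B$ is independent of $\{B(t),t\ge n_0\}$.

*Proof.* The statistic $\hat\sigma$ is a multiple of the Euclidean norm of the centered vector of batch sums. Therefore

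$$\mathbb E(\hat\sigma-\hat\sigma_B)^2\le\frac1{m(k-1)}\sum_{i=1}^k\mathbb E(e_{im}-e_{(i-1)m})^2\le CkN^{-2\lambda}.$$

The second bound holds because $(k-1)\hat\sigma_B^2/\sigma^2$ is chi-squared with $k-1$ degrees of freedom. Independence holds because $\hat\sigma_B$ is a function of the Brownian bridge on $[0,n_0]$. □

### 3.2 Risk of the Two-Stage Estimator

We use Wiener's dominated ergodic theorem (see Krengel 1985): if $\{\zeta_j\}$ is strictly stationary and $p>1$, then

$$\Big\|\sup_{i\ge1}\frac1i\sum_{j=1}^i|\zeta_j|\Big\|_p\le\frac p{p-1}\|\zeta_1\|_p.$$

**Theorem 1** For every $Y\in\mathcal P_2$, procedure (1) satisfies

$$\mathbb E[\ell]-2\sigma\le C\Big(\frac1k+h^2+N^{-\lambda}\sqrt{k/h}\Big).\tag{2}$$

With $h=N^{-2\lambda/7}$, $k=\lceil N^{4\lambda/7}\rceil$ and $N$ large, the right side is at most $CN^{-4\lambda/7}$.

*Proof.* Both $T$ and $T_B$ lie in $[\sigma_-N,(\sigma_++3)N]$. Put

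$$f(n):=N\sigma^2B(n)^2/n^2,\qquad B^*:=\max_{t\le(\sigma_++3)N}|B(t)|.$$

*Step 1: Brownian data.* By Lemma 2,

$$\mathbb E\Big[f(T_B)+\frac{T_B}N\Big]=\mathbb E\Big[\frac{N\sigma^2}{T_B}+\frac{T_B}N\Big]=2\sigma+\mathbb E\frac{(T_B-\sigma N)^2}{NT_B}\le2\sigma+C\Big(\frac1k+h^2\Big).$$

*Step 2: replacing $T_B$ by $T$.* Lemma 2 gives $\|\nu-\nu_B\|_2\le C\sqrt k\,N^{1-\lambda}$. The term $\mathbb E[T/N]$ thus changes by at most $C\sqrt k\,N^{-\lambda}$.

Let $\bar f(j):=H^{-1}\sum_{i=1}^Hf(j+i)$. Averaging over $U$ gives $\mathbb E[f(T)-f(T_B)]=\mathbb E[\bar f(\nu)-\bar f(\nu_B)]$. For $\sigma_-N\le j\le\sigma_+N+1$,

$$|\bar f(j)-\bar f(j-1)|=\frac{|f(j+H)-f(j)|}H\le C\Big(\frac{B^*\,|B(j+H)-B(j)|}{NH}+\frac{B^{*2}}{N^2}\Big).$$

Let $\Gamma$ be the supremum of the averages of $|B(j+H)-B(j)|$ over the integer intervals $(\nu_B,i]$ and $(i,\nu_B]$ contained in $[n_0,\infty)$. The sequence $\{|B(j+H)-B(j)|, j\ge n_0\}$ is stationary and independent of $\nu_B$. Wiener's theorem, applied forward and backward from $\nu_B$, gives $\|\Gamma\|_4\le C\sqrt H$. Summing over $j$ and using Hölder's inequality,

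$$\mathbb E|\bar f(\nu)-\bar f(\nu_B)|\le C\|\nu-\nu_B\|_2\Big(\frac{\|B^*\|_4\|\Gamma\|_4}{NH}+\frac{\|B^*\|_4^2}{N^2}\Big)\le CN^{-\lambda}\sqrt{k/h}.$$

*Step 3: the approximation error at $T$.* Given $(Y,B)$, no value of $T$ has probability above $1/H$. Hence

$$\mathbb E[e_T^2]\le\frac1H\sum_{n\le(\sigma_++3)N}\mathbb E[e_n^2]\le CN^{1-2\lambda}/h.$$

We have $\bar Y_T-\mu=(\sigma B(T)+e_T)/T$, $\mathbb Ef(T)\le C\,\mathbb E[B^{*2}]/N\le C$, and $h\ge N^{-2\lambda}$. It follows that $N\,\mathbb E(\bar Y_T-\mu)^2\le\mathbb Ef(T)+CN^{-\lambda}/\sqrt h$. The three steps give (2). □

**Remark** Suppose that the increments of $B$ after $n_0$ are independent of the pilot data and $\{B(t),t\le n_0\}$ jointly. Then in Step 2 we may replace $f(n)$ by its conditional mean $N\sigma^2(B(n_0)^2+n-n_0)/n^2$. The last term of (2) becomes $N^{-\lambda}\sqrt k$, and $k\asymp h^{-2}\asymp N^{2\lambda/3}$ gives the better rate $N^{-2\lambda/3}$. A lower bound matching Theorem 1 must therefore use data that anticipate $B$.

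## 4 A MISLEADING WHITE NOISE

Fix $\kappa\in(0,1)$ and put

$$b:=\kappa N^{-5\lambda/7}.$$

From now on $N$ exceeds a threshold that may depend on $\kappa$. The constants $C$ do not depend on $\kappa$. We build a process with variance parameter $\sigma^2$ whose fine-scale fluctuations suggest a standard deviation of $\sigma+b$ or $\sigma-b$, according to the future of $B$.

### 4.1 Construction

We use the discrete form of the Lévy–Ciesielski expansion of Brownian motion. Let $n_3$ be the least power of two with $n_3\ge2\sigma_+N$, and fix integers $1\le n_1<n_2\le n_3$. Let $I$ range over the dyadic intervals $\{i2^l+1,\dots,(i+1)2^l\}\subset\{1,\dots,n_3\}$ with $l\ge1$. The Haar vector $\psi_I$ equals $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and zero elsewhere. These vectors and the normalized constant vector form an orthonormal basis of $\mathbb R^{n_3}$.

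Put $\xi_j:=B(j)-B(j-1)$ and $\xi_I:=\sum_j\psi_I(j)\xi_j$. Define

$$w(t):=\Big(\frac K{4b}\Big)^2t^{1-2\lambda},\qquad
\tau_I:=\begin{cases}\big(w(\min I)/|I|\big)^{1/4}&\text{if }|I|\le w(\min I)\text{ and }n_1,n_2\notin I,\\0&\text{otherwise.}\end{cases}$$

Let $[x]_\tau$ be the point of $[-\tau,\tau]$ nearest to $x$. For coefficients $\theta_I\in[-b,b]$, possibly random, consider

$$Y_j:=\mu+\sigma\xi_j+\sum_I\theta_I\,[\xi_I]_{\tau_I}\,\psi_I(j),\qquad j\ge1.\tag{3}$$

The future enters through the fair sign

$$F:=\operatorname{sign}\big(B(n_1)\,(B(n_2)-B(n_1))\big).$$

Let $\mathcal E$ be an event independent of $B$ with probability $1-q$, where $q:=b/\sigma$. The *misleading process* with parameters $(\mu,\sigma)$ is (3) with $\theta_I=bF$ on $\mathcal E$ and $\theta_I=-\beta_I$ off $\mathcal E$. The constants $\beta_I$ serve only to restore the variance.

**Lemma 3** Every process (3) satisfies $|e_n|\le Kn^{1/2-\lambda}$ for all $n$, and $e_n=0$ for $n\in\{n_1,n_2\}$ and for $n\ge n_3$. For $\sigma\in[\sigma_-,\sigma_+]$, there are $\beta_I\in[0,b]$, not depending on $\mu$, for which the misleading process belongs to $\mathcal P_\infty$.

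*Proof.* The partial sum $\Psi_I(n):=\sum_{j\le n}\psi_I(j)$ vanishes unless $n\in I$ and $n<\max I$, and $|\Psi_I(n)|\le|I|^{1/2}/2$. This gives the stated zeros of $e_n$. Since $w$ is nondecreasing, it also gives

$$|e_n|\le\frac b2\sum_{l:\,2^l\le w(n)}w(n)^{1/4}2^{l/4}\le\frac{b\,w(n)^{1/2}}{2(1-2^{-1/4})}\le Kn^{1/2-\lambda}.$$

It remains to check that the coordinates of $Y-\mu$ are centered and uncorrelated with variance $\sigma^2$. Here we use the Haar basis up to $n_3$ and the standard basis afterwards. The unperturbed coordinates are independent normals with mean zero and variance $\sigma^2$.

For $n\le n_3$ we have $B(n)=nB(n_3)/n_3+\sum_{I\ni n}\xi_I\Psi_I(n)$. Thus $F$ involves no $\xi_I$ with $\tau_I>0$. For such an $I$, changing the sign of $\xi_I$ changes the sign of the coordinate $\sigma\xi_I+\theta_I[\xi_I]_{\tau_I}$ and leaves all others fixed. That coordinate is therefore centered and uncorrelated with all others. Its variance minus $\sigma^2$ is

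$$-2\sigma q\beta_I\,\alpha_I+\big((1-q)b^2+q\beta_I^2\big)\alpha_I',\qquad\text{where }\ \alpha_I:=\mathbb E\big(\xi_I[\xi_I]_{\tau_I}\big)\ge\alpha_I':=\mathbb E\big([\xi_I]_{\tau_I}^2\big).$$

This expression is nonnegative at $\beta_I=0$ and equals $b^2(\alpha_I'-2\alpha_I)\le0$ at $\beta_I=b$. It therefore has a root in $[0,b]$. □

### 4.2 Comparison with Independent Normal Data

Let $Q_s$ be the law of independent normal observations with mean $\mu$ and variance $s^2$. For $s=\sigma\pm b$, let $P_{\sigma,s}$ be the law of (3) when every $\theta_I$ equals $s-\sigma$.

**Lemma 4** The likelihood ratio $L$ of $P_{\sigma,s}$ to $Q_s$, based on $Y_1,\dots,Y_{n_3}$, satisfies $\|L-1\|_4\le Cb^2N^\lambda$ under $Q_s$.

*Proof.* In this proof we count the constant vector as one more index $I$, with $\tau_I=0$. We first show that

$$\Sigma:=\sum_I\min(1,\tau_I^{-8})\le Cb^2N^{2\lambda}.\tag{4}$$

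The constant vector and the intervals containing $1$, $n_1$ or $n_2$ contribute at most $C\log N=o(b^2N^{2\lambda})$. For any other $I$ and any $t\in I$, we have $t\le2\min I$, and so $w(t)\le2w(\min I)$. Spreading each term evenly over the points of its interval bounds the remaining sum by

$$4\sum_{t\le n_3}\sum_{l\ge1}2^{-l}\min\Big(1,\frac{4^l}{w(t)^2}\Big)\le\sum_{t\le n_3}\frac{16}{w(t)}\le Cb^2N^{2\lambda}.$$

This proves (4).

Put $u:=\sigma/s$. Under $P_{\sigma,s}$, the Haar coordinates of $(Y-\mu)/s$ are the independent variables $[\xi_I]_{\tau_I}+u(\xi_I-[\xi_I]_{\tau_I})$. Hence $L=\prod_IL_I$. As a function of its coordinate $y$, the factor $L_I$ equals one for $|y|\le\tau_I$, and otherwise equals

$$u^{-1}\exp\Big\{\tfrac12y^2-\tfrac12\big(\tau_I+(|y|-\tau_I)/u\big)^2\Big\}.$$

Thus $|\log L_I|\le Cb(1+y^2)\,\mathbb I\{|y|>\tau_I\}$. Under $Q_s$ the coordinates are independent standard normals. For small $b$, the Cauchy–Schwarz inequality gives

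$$\mathbb E|L_I-1|^p\le Cb^p\,\mathbb P(|\xi_I|>\tau_I)^{1/2}\le Cb^p\min(1,\tau_I^{-8}),\qquad p=2,3,4.$$

Let $\epsilon:=b^2\Sigma$. Then $b^2\le\epsilon\le Cb^4N^{2\lambda}\to0$. Since $\mathbb EL_I=1$, we have $\sum_I|\mathbb EL_I^p-1|\le C\epsilon$ for $p=0,\dots,4$. By independence,

$$\mathbb EL^p=1+\sum_I(\mathbb EL_I^p-1)+O(\epsilon^2).$$

Multiplying by $(-1)^p\binom4p$ and summing over $p$ gives

$$\mathbb E(L-1)^4=\sum_I\mathbb E(L_I-1)^4+O(\epsilon^2)\le C\epsilon^2.\qquad\square$$

## 5 OPTIMALITY OF THE TWO-STAGE ESTIMATOR

### 5.1 Good Procedures on Normal Data

We first show that on normal data, a procedure with small regret has nearly the same *realized* loss as the best fixed run. The starting point is the classical Bayes calculation with a normal prior (Wolfowitz 1950).

Give $\mu$ the normal prior with mean zero and variance $N^{-1/2}$. Write $\mathbb E_s$ for expectation under this prior and $Q_s$, and put $W_n:=\sqrt N(\bar Y_n-\mu)$.

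**Lemma 5** Let $s\in[\sigma_-,\sigma_+]$ and $N^{-1/2}\le r\le1$. If $\mathbb E_s[\ell]\le2s+r$, then there is a function $\ell_s$ of $(\mu,U,Y_1,\dots,Y_{n_3})$ such that $\ell_s\le\ell$ for every data sequence, and

$$\mathbb E_s[\ell_s]\ge2s-Cr,\qquad\big\|\ell_s-W_{\lceil sN\rceil}^2-s\big\|_{4/3}\le Cr^{1/4}.$$

The norm is taken under $\mathbb E_s$.

*Proof.* Put $a:=s^2\sqrt N$. Given $\mathscr F_n$, the mean $\mu$ is normal with mean $M_n:=S_n/(n+a)$ and variance $s^2/(n+a)$. The same holds at any finite stopping time. Let

$$x:=(T+a)/N,\qquad Z:=\sqrt N(M_T-\mu),\qquad d:=\sqrt N(\hat\mu-M_T).$$

Given $\mathscr F_T$, the variable $Z$ is centered normal with variance $s^2/x$. Hence $\mathbb E_s[\ell]=\mathbb E_s[d^2+s^2/x+x]-a/N$, and so

$$\mathbb E_s[d^2]+\mathbb E_s[(x-s)^2/x]\le Cr,\qquad\mathbb E_s[1/x]\le C.\tag{5}$$

Let $G:=\{s/2\le x\le2s\}$. On $G$ we have $T\le n_3$, and by (5) its complement has probability at most $Cr$. Define

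$$\ell_s:=\mathbb I_G\,(\ell-d^2)=\mathbb I_G\,(Z^2+2Zd+T/N).$$

Then $\ell_s\le\ell$, and $\mathbb E_s[\ell_s]=\mathbb E_s[\mathbb I_G(s^2/x+x-a/N)]\ge2s-Cr$.

Now take $n=\lceil sN\rceil$. We have $|M_T-M_n|=|M_{T\vee n}-M_{T\wedge n}|$. The second moment of this martingale increment is the expected decrease in posterior variance. By (5) and the Cauchy–Schwarz inequality, $\mathbb E_s|1/x-1/s|\le C\sqrt r$. Therefore

$$N\,\mathbb E_s(M_T-M_n)^2=s^2\,\mathbb E_s\Big|\frac1x-\frac N{n+a}\Big|\le C\sqrt r.$$

Also $M_n-\bar Y_n=-a\bar Y_n/(n+a)$, so $N\,\mathbb E_s(M_n-\bar Y_n)^2\le CN^{-1/2}$. It follows that $\|Z-W_n\|_2\le Cr^{1/4}$. Finally,

$$\ell_s-W_n^2-s=\mathbb I_G\big[(Z-W_n)(Z+W_n)+2Zd+(T/N-s)\big]-\mathbb I_{G^c}(W_n^2+s).$$

The variables $\mathbb I_GZ$, $W_n$ and $W_n^2$ have $L^4$ norm at most $C$. The variables $d$, $\mathbb I_G(T/N-s)$ and $\mathbb I_{G^c}$ have $L^2$ norm at most $C\sqrt r$. Hölder's inequality completes the proof. □

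### 5.2 The Minimax Rate

Consider the covariance between $F$ and the realized loss on normal data. By Lemma 5, it must increase as the best run length moves from $n_1$ to $n_2$. The misleading process turns each increase into regret. We prove the resulting bound in a local form, which Section 5.3 needs.

**Theorem 2** There is $\kappa>0$, depending only on $\lambda,K,\sigma_-,\sigma_+$, with the following property. Fix $\mu_0\in\mathbb R$, $s_0\in[\sigma_-,\sigma_+)$ and $\eta>0$. For all large $N$ and every procedure, some $Y\in\mathcal P_\infty$ has

$$|\mu-\mu_0|\le N^{-1/5},\qquad s_0\le\sigma\le s_0+\eta,\qquad e_n=0\ \text{ for }n\ge4\sigma_+N,$$

and

$$\mathbb E[\ell]>2\sigma+\kappa^2N^{-4\lambda/7}.$$

*Proof.* By translation, take $\mu_0=0$. Suppose that some procedure violates the conclusion. Put

$$r:=2\kappa^2N^{-4\lambda/7},\qquad J:=\lceil N^{-2\lambda/7}/(2b)\rceil,\qquad h:=2Jb\sim N^{-2\lambda/7}.$$

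Let $s_j:=s_0+2jb$ for $0\le j\le J$. In Section 4 take $n_1:=\lceil s_0N\rceil$ and $n_2:=\lceil s_JN\rceil$. For large $N$ we have $s_J\le\min(s_0+\eta,\sigma_+)$, $\max(b,N^{-1/2})\le r\le1$, and

$$r^{1/4}\le C\sqrt{\kappa h},\qquad b^2N^\lambda\sqrt h\le Cr,\qquad Jr\le C\kappa\sqrt h.\tag{6}$$

*Step 1: averaging over $\mu$.* Modify the procedure by projecting $\hat\mu$ onto $[-N^{-1/5},N^{-1/5}]$. If it has not stopped by time $\lceil N^3\rceil$, stop it then and report zero. For $|\mu|\le N^{-1/5}$, these changes multiply the loss by at most $1+1/N$. For every $\mu$, the new loss is at most $CN^2(1+\mu^2)$. Under the prior of Section 5.1, the values $|\mu|>N^{-1/5}$ therefore contribute $o(1/N)$ to the expected loss.

From here on, expectations include this prior. We have shown that $\mathbb E_{s_j}[\ell]\le2s_j+r$ for all $j$, and that $\mathbb E[\ell]\le2\sigma+r$ for every misleading process with $\sigma\in[s_0,s_J]$.

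*Step 2: normal data.* Because $e_{n_1}=e_{n_2}=0$, under all the laws considered $F$ is the same function of $\mu$ and the data:

$$F=\operatorname{sign}\big((S_{n_1}-n_1\mu)\,(S_{n_2}-S_{n_1}-(n_2-n_1)\mu)\big).$$

With $\ell_s$ as in Lemma 5, define

$$D_j:=\ell_{s_j}-W_{n_1}^2-s_0,\qquad\phi_j:=\mathbb E_{s_j}[D_jF].$$

For $n_1\le n\le n_2$ and normal data, $\|W_n-W_{n_1}\|_2\le C\sqrt h$, and hence $\|W_n^2-W_{n_1}^2\|_{4/3}\le C\sqrt h$. Also $\mathbb E_{s_j}[W_{n_1}^2]\le s_j^2/s_0$. Lemma 5 and (6) now give, under $\mathbb E_{s_j}$,

$$\|D_j\|_{4/3}\le C\sqrt h,\qquad\mathbb E_{s_j}[D_j]\ge-\frac{(s_j-s_0)^2}{s_0}-Cr.\tag{7}$$

They also give

$$|\phi_0|\le C\sqrt{\kappa h},\qquad\phi_J\ge\mathbb E_{s_J}\big[(W_{n_2}^2-W_{n_1}^2+h)F\big]-C\sqrt{\kappa h}.$$

The sign $F$ is centered and independent of the pair $(|B(n_1)|,\,|B(n_2)-B(n_1)|)$. Only the cross term of $W_{n_2}^2$ therefore contributes to the last expectation, which equals

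$$\frac{2Ns_J^2}{n_2^2}\,\mathbb E|B(n_1)|\;\mathbb E|B(n_2)-B(n_1)|\sim\frac4\pi\sqrt{s_0h}.$$

Consequently, for large $N$,

$$\phi_J-\phi_0\ge\big(\sqrt{\sigma_-}-C\sqrt\kappa\big)\sqrt h.\tag{8}$$

*Step 3: misleading data.* Fix $1\le j\le J$. Take the misleading process with $\sigma=s_j-b=s_{j-1}+b$, and let

$$\Delta:=\mathbb E[\ell-W_{n_1}^2-s_0\mid\mathcal E].$$

Since $\ell\ge0$ and $e_{n_1}=0$, Step 1 gives

$$\Delta\le\frac{2\sigma+r}{1-q}-\frac{\sigma^2N}{n_1}-s_0\le-\frac{(\sigma-s_0)^2}{s_0}+Cr.\tag{9}$$

On $\mathcal E\cap\{F=\pm1\}$, the data coincide with (3) for $\theta_I\equiv\pm b$. The event $\mathcal E$ is independent of $(B,\mu,U)$, and $\ell\ge\ell_s$ for every data sequence. Hence

$$\Delta\ge\mathbb E_{P_{\sigma,s_j}}\Big[D_j\frac{1+F}2\Big]+\mathbb E_{P_{\sigma,s_{j-1}}}\Big[D_{j-1}\frac{1-F}2\Big].$$

The integrands involve no observation after time $n_3$. By Lemma 4, (7) and Hölder's inequality, replacing each $P_{\sigma,s}$ by $Q_s$ changes the right side by at most $Cb^2N^\lambda\sqrt h\le Cr$. Moreover,

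$$\tfrac12\big[(s_j-s_0)^2+(s_{j-1}-s_0)^2\big]=(\sigma-s_0)^2+b^2.$$

The second part of (7) thus yields

$$\Delta\ge-\frac{(\sigma-s_0)^2}{s_0}+\frac{\phi_j-\phi_{j-1}}2-Cr.$$

Comparing with (9), we obtain $\phi_j-\phi_{j-1}\le Cr$.

*Step 4: conclusion.* Summing over $j$ and using (6) gives $\phi_J-\phi_0\le C\kappa\sqrt h$. Together with (8), this implies $\sqrt{\sigma_-}\le C\sqrt\kappa$, which is false for small $\kappa$. □

We can now state the main theorem.

**Theorem 3** Let $\lambda\in(0,1/2]$, $K>0$ and $0<\sigma_-<\sigma_+<\infty$. There are constants $0<C_1\le C_2<\infty$, depending only on these parameters, such that for all small $c$,

$$C_1\Big(\frac cA\Big)^{2\lambda/7}\le\ \inf_\pi\sup_{Y\in\mathcal P_\infty}\frac{R_\pi(c)}{R_{n^*}(c)}-1\ \le\ \inf_\pi\sup_{Y\in\mathcal P_2}\frac{R_\pi(c)}{R_{n^*}(c)}-1\ \le C_2\Big(\frac cA\Big)^{2\lambda/7}.$$

The infima are over all randomized procedures. Procedure (1), tuned as in Theorem 1, satisfies the upper bound.

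*Proof.* Combine Lemma 1, Theorem 1, and Theorem 2 with $s_0=\sigma_-$. □

### 5.3 A Single Unfavorable Process

In Theorem 3 the unfavorable process may change with $c$, whereas risk efficiency concerns one process as $c\to0$. The rate cannot be improved in that sense either.

**Theorem 4** For every family of procedures $\{\pi_c,c>0\}$, there is a white noise $Y\in\mathcal P_2$, not depending on $c$, such that

$$\limsup_{c\to0}\Big(\frac Ac\Big)^{2\lambda/7}\Big(\frac{R_{\pi_c}(c)}{R_{n^*}(c)}-1\Big)>0.$$

*Proof.* Let $\kappa$ be the constant of Theorem 2 with $K/2$ in place of $K$. Write $\ell^{(N)}$ for the loss of $\pi_c$ at $c=A/N^2$. For finite $\Lambda$, the truncated loss $\ell^{(N)}\wedge\Lambda$ involves only the first $\lceil\Lambda N\rceil$ observations. It is also Lipschitz in $\mu$, uniformly in the data.

We build the process in stages. After stage $i$ we have a white noise vector with mean $\mu$ and standard deviation $\sigma\in[\sigma_-,\sigma_+)$, of the form

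$$Y_j=\mu+\sigma\xi_j+\delta_j+\omega_j,\qquad1\le j\le p.$$

The $\xi_j$ are independent standard normals, and the following properties hold.

(a) $|\sum_{j\le n}\delta_j|\le(K/2)n^{1/2-\lambda}$ for $n\le p$, and $\sum_{j\le p}\delta_j=0$.

(b) Stage $i$ changes the $\omega_j$ by amounts whose $L^2$ norms sum to at most $2^{-i-1}K$. Each $\omega_j$ is initially zero.

(c) For each $t\le i$, numbers $N_t$ and $\Lambda_t$ have been chosen with $\Lambda_tN_t\le p$ and

$$\mathbb E[\ell^{(N_t)}\wedge\Lambda_t]>2\sigma+\tfrac12\kappa^2N_t^{-4\lambda/7}.\tag{10}$$

We start with $p=0$, $\mu=0$ and $\sigma=\sigma_-$.

To carry out stage $i$, call the current parameters $\mu_0,\sigma_0$. Choose $\eta>0$ small, with $\sigma_0+2\eta<\sigma_+$, and then $N=N_i\ge2^{5i}$ large. Run $\pi_c$ on the current vector followed by an independent process $Y'$. This defines a randomized procedure for $Y'$, with stopping time $\max(T-p,1)$ and loss at most $\ell^{(N)}$. Theorem 2 with $s_0=\sigma_0+\eta$ supplies a $Y'$, with parameters $(\mu,\sigma)$, such that

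$$|\mu-\mu_0|\le N^{-1/5},\qquad\eta\le\sigma-\sigma_0\le2\eta,\qquad\mathbb E[\ell^{(N)}]>2\sigma+\kappa^2N^{-4\lambda/7}.$$

Next we correct the first $p$ observations by adding independent variables $V_1,\dots,V_p$, independent of all else. Each has mean $\mu-\mu_0$ and variance $\sigma^2-\sigma_0^2$, and is nonzero with probability at most $\rho:=N^{-1/3}$. A Bernoulli$(\rho)$ variable times a suitable independent normal variable has these properties, because $(\mu-\mu_0)^2/\rho\le N^{-1/15}\le\sigma^2-\sigma_0^2$ for large $N$.

The concatenated process is now white noise with parameters $(\mu,\sigma)$. Since $\rho=o(N^{-4\lambda/7})$, it satisfies

$$\mathbb E[\ell^{(N)}]\ge(1-\rho)^p\big(2\sigma+\kappa^2N^{-4\lambda/7}\big)>2\sigma+\tfrac12\kappa^2N^{-4\lambda/7}.$$

By monotone convergence, (10) holds for $t=i$ and some finite $\Lambda_i$.

Each old $\omega_j$ changes by $V_j-(\mu-\mu_0)-(\sigma-\sigma_0)\xi_j$, which has $L^2$ norm at most $C\sqrt\eta$. The old observations change with probability at most $p\rho$. For small $\eta$ and large $N$, therefore, (b) holds and the finitely many earlier strict inequalities (10) persist.

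On the new segment, take $\xi_j$ and $\delta_j$ to be the increments of the Brownian motion and of the approximation error of $Y'$, and put $\omega_j=0$. Cut the segment at a length above $\max(\Lambda_i,4\sigma_+)N$. Then (a) and (c) hold.

As $i\to\infty$, the parameters converge and each $Y_j$ converges in $L^2$, so the limit is white noise. Let $B$ be a Brownian motion with unit-time increments $\xi_j$. By (a) and (b),

$$|e_n|\le\frac K2n^{1/2-\lambda}+\sum_j|\omega_j|,\qquad\sum_j\|\omega_j\|_2\le\frac K2.$$

The limit therefore satisfies (SA) and belongs to $\mathcal P_2$. By the Borel–Cantelli lemma, each $Y_j$ is almost surely altered only finitely often. Bounded convergence then gives (10), with a weak inequality, for every $t$. Lemma 1 completes the proof. □

## 6 SUMMARY AND CONCLUDING REMARKS

Under second-order stationarity, a mean-square strong approximation with exponent $\lambda$, and known bounds on $\sigma$, the best rate of risk efficiency is $(c/A)^{2\lambda/7}$. The lower bounds apply to the rule of Pasupathy and Yeh (2020) for every choice of batch size, overlap and inflation term. They also apply when the sample mean is replaced by any other estimator.

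Our rate-optimal procedure uses about $N^{4\lambda/7}$ batches. This is far fewer than the $N^\lambda$ that balance the two estimation errors in Lemma 2. Longer batches make the run length less sensitive to the approximation error, and the random offset limits the harm from the sensitivity that remains.

Three questions are left open. Our unfavorable processes are stationary in the sense of A.1 but are built around a fixed time origin, so strict stationarity may permit a better exponent. We have not shown that a nonrandomized rule attains the rate over $\mathcal P_2$. Finally, Theorem 3 gives the order of the minimax regret but not its leading constant.

## REFERENCES

Blanchet, J., P. Glynn, and W. Yang. 2026. "Extending Subsampling to Sequential Stopping". arXiv:2609.00717.

Chow, Y. S., and A. T. Martinsek. 1982. "Bounded Regret of a Sequential Procedure for Estimation of the Mean". *The Annals of Statistics* 10(3):909–914.

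Damerdji, H. 1994. "Strong Consistency of the Variance Estimator in Steady-State Simulation Output Analysis". *Mathematics of Operations Research* 19(2):494–512.

Damerdji, H. 1995. "Mean-Square Consistency of the Variance Estimator in Steady-State Simulation Output Analysis". *Operations Research* 43(2):282–291.

Fakhre-Zakeri, I., and S. Lee. 1992. "Sequential Estimation of the Mean of a Linear Process". *Sequential Analysis* 11(2):181–197.

Flegal, J. M., and G. L. Jones. 2010. "Batch Means and Spectral Variance Estimators in Markov Chain Monte Carlo". *The Annals of Statistics* 38(2):1034–1070.

Ghosh, M., and N. Mukhopadhyay. 1979. "Sequential Point Estimation of the Mean when the Distribution Is Unspecified". *Communications in Statistics - Theory and Methods* 8:637–652.

Glynn, P. W., and W. Whitt. 1992. "The Asymptotic Validity of Sequential Stopping Rules for Stochastic Simulations". *The Annals of Applied Probability* 2(1):180–198.

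Krengel, U. 1985. *Ergodic Theorems*. Berlin: de Gruyter.

Martinsek, A. T. 1983. "Second Order Approximation to the Risk of a Sequential Procedure". *The Annals of Statistics* 11(3):827–836.

Müller, U. K. 2007. "A Theory of Robust Long-Run Variance Estimation". *Journal of Econometrics* 141(2):1331–1352.

Pasupathy, R., and Y. Yeh. 2020. "Risk-Efficient Sequential Simulation Estimators". In *Proceedings of the 2020 Winter Simulation Conference*, edited by K.-H. Bae, B. Feng, S. Kim, S. Lazarova-Molnar, Z. Zheng, T. Roeder, and R. Thiesing. Piscataway, NJ: IEEE.

Robbins, H. 1959. "Sequential Estimation of the Mean of a Normal Population". In *Probability and Statistics: The Harald Cramér Volume*, edited by U. Grenander, 235–245. Stockholm: Almqvist and Wiksell.

Sriram, T. N. 1987. "Sequential Estimation of the Mean of a First-Order Stationary Autoregressive Process". *The Annals of Statistics* 15(3):1079–1090.

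Starr, N., and M. Woodroofe. 1969. "Remarks on Sequential Point Estimation". *Proceedings of the National Academy of Sciences* 63(2):285–288.

Stein, C. 1945. "A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance". *Annals of Mathematical Statistics* 16(3):243–258.

Wolfowitz, J. 1950. "Minimax Estimates of the Mean of a Normal Distribution with Known Variance". *Annals of Mathematical Statistics* 21(2):218–230.

Woodroofe, M. 1977. "Second Order Approximations for Sequential Point and Interval Estimation". *The Annals of Statistics* 5(5):984–995.

Woodroofe, M. 1985. "Asymptotic Local Minimaxity in Sequential Point Estimation". *The Annals of Statistics* 13(2):676–688.
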